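\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,parskip}
\usepackage[margin=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Graphons of Line Graphs via a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of deciding when the line graphs of a graph sequence have a non-zero graphon. Kandanaarachchi and Ong showed that, for converging line graphs, this happens exactly under their \textit{square-degree property}, and that this property makes the original graphs sparse. We derive their characterization from one observation: a union of sets is no smaller than its largest member, and its size is at most the sum of the sizes. The proof needs neither the formula for the number of edges of a line graph nor any theorem on graph limits. It also shows that the square-degree property is equivalent to the max-degree condition without assuming convergence, and it improves the resulting bound on the number of edges from $O(n^{3/2})$ to $O(n)$.
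\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we give a short proof of the main result of \citet{KO24}, which identifies the graph sequences that have dense line graphs. Let $G_n$ be a graph with $n$ vertices and $m$ edges, and let $H_m=L(G_n)$ be its line graph. When limits exist we write $G_n\to W$ and $H_m\to U$.

Every sparse sequence has the limit $W=0$, so $W$ cannot tell a star from a path. The graphon $U$ can: it equals $1$ for stars and $0$ for paths. \citet{KO24} explain the difference by the square-degree property, which asks that the sum of the squared degrees be of order $m^2$. Their Theorem 3.6 says that a sparse sequence has this property if and only if its line graphs are dense. Their main result, summarized in their Figure 2, is the ensuing division of converging sequences into the three classes of Table~\ref{tab:classes}.

\begin{table}[ht]
\centering
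\begin{tabular}{lccl}
\toprule
Class of $\{G_n\}_n$ & $W$ & $U$ & Examples\\
\midrule
dense (never square-degree) & $\neq0$ & $0$ & Erd\H{o}s--R\'enyi graphs\\
sparse, not square-degree & $0$ & $0$ & paths, cycles\\
square-degree (always sparse) & $0$ & $\neq0$ & stars\\
\bottomrule
\end{tabular}
\caption{The characterization of \citet{KO24}.}
\label{tab:classes}
\end{table}

Our proof starts from the following observation. The edges at a vertex $v$ of degree $d_v$ form a clique in $H_m$. So the adjacency matrix of $H_m$, with its diagonal filled in, is a union of squares, one of size $d_v^2$ for each $v$. If $\Delta$ is the maximum degree, then
\[
\underbrace{\Delta^2}_{\text{largest square}}
\;\le\;
\underbrace{2|E(H_m)|+m}_{\text{union}}
\;\le\;
\underbrace{\textstyle\sum_v d_v^2}_{\text{sum}}
\;\le\; 2m\Delta .
\]
Each end of this chain has order $m^2$ exactly when $\Delta$ has order $m$. Hence if one of the four terms has order $m^2$, they all do. In that case $m=O(n)$, because $\Delta<n$.

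Section~\ref{sec:notation} fixes notation and compares this argument with the earlier one. Section~\ref{sec:results} proves the equivalence (Theorem~\ref{thm:main}) and Section~\ref{sec:converging} deduces the three classes (Theorem~\ref{thm:classes}). Section~\ref{sec:examples}, on which the proofs do not depend, places the examples of \citet{KO24} in these classes.

\section{Notation and Preliminaries}\label{sec:notation}

Graphs are finite and simple. For a graph $G$ we write $n$ for the number of vertices, $m$ for the number of edges, $d_v$ for the degree of $v$ and $\Delta$ for the maximum degree. Thus $\sum_v d_v=2m$ and $\Delta<n$.

\subsection{Line graphs and graph sequences}

For $m\ge1$, the line graph $H=L(G)$ has vertex set $E(G)$, and two distinct edges of $G$ are adjacent in $H$ when they have a common endpoint. We measure edge density by
\[
\tau(G)=\frac{2m}{n^2},\qquad\text{so that}\qquad \tau(H)=\frac{2|E(H)|}{m^2}.
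\]
For a sequence $\{G_n\}_n$ we put $H_m=L(G_n)$. As in \citet{KO24}, limits are taken with $n\to\infty$ and $m\to\infty$. Remark~\ref{rem:bounded} treats sequences for which $m\not\to\infty$.

\begin{definition}[\bf Dense and sparse sequences]
A sequence $\{G_n\}_n$ is \textbf{dense} if $\liminf\tau(G_n)>0$ and \textbf{sparse} if $\tau(G_n)\to0$. These classes are denoted by $D$ and $S$.
\end{definition}

\subsection{Graphons}

By a graphon we mean a measurable $W:[0,1]^2\to[0,1]$ with $W(x,y)=W(y,x)$. Equalities between graphons are meant almost everywhere.

\begin{definition}[\bf Convergence]
For a graph $F$, let $t(F,G)$ be the probability that a uniformly random map $V(F)\to V(G)$ sends every edge to an edge, and let
\[
t(F,W)=\int_{[0,1]^{V(F)}}\prod_{ij\in E(F)}W(x_i,x_j)\,dx .
\]
We write $G_n\to W$ if $t(F,G_n)\to t(F,W)$ for every $F$.
\end{definition}

Since $W\ge0$, its cut norm $\|W\|_\square=\sup_{A,B}|\int_{A\times B}W|$ equals $\int W$. So $W\neq0$ means the same as $\|W\|_\square>0$. The next lemma is standard and is immediate from the definitions.

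\begin{lemma}\label{lem:limit}
A sequence converging to $W$ is dense if $W\ne0$ and sparse if $W=0$. Every sparse sequence converges to $0$.
\end{lemma}
\begin{proof}
Taking $F=K_2$ gives $\tau(G_n)\to\int W$, which proves the first claim. For the second, $t(F,G_n)\le\tau(G_n)$ if $F$ has an edge, and $t(F,\cdot)=1$ otherwise.
\end{proof}

\subsection{Related work}\label{sec:related}

\subsubsection{Graphons of line graphs}

\citet{Janson16} proved that the limits of line graphs are exactly the limits of disjoint unions of cliques. \citet{KO24} introduced the square-degree property and used line graphs to model sparse graphs. The idea of looking at $\Delta/m$ is from \citet{KO25}, whose Lemma 2.6 shows that the square-degree property and the max-degree condition agree when the line graphs converge. Recently \citet{HR26} applied the equivalence in Theorem 3.6 of \citet{KO24} to Laplacian spectra. For bipartite square-degree sequences they also obtain $U$ from the limit of the normalized degrees $d_v/m$.

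\subsubsection{The earlier proof}

\citet{KO24} reach Table~\ref{tab:classes} in four parts, with their numbering as follows.
\begin{enumerate}
\item Sparsity (Lemma 3.4) comes from $\sum_v d_v^2\le n(n-1)^2$, which gives $m=O(n^{3/2})$.
\item The equivalence (Theorem 3.6) comes from the known formula $|E(H)|=\frac12\sum_v d_v^2-m$, with one estimate for each direction. Its contrapositive is Lemma 3.7.
\item Dense sequences (Lemmas 4.1 and 4.2) are handled by counting two-edge paths in empirical graphons, and then using the equivalence of cut-metric and homomorphism convergence.
\item The two sparse classes (Lemmas 4.3 and 4.4) are stated for the max-degree condition. They are tied to the square-degree property by the lemma of \citet{KO25} above, which rests on Janson's description of line graph limits.
\end{enumerate}
The second part is already short. Our simplification is that one count, no longer than that part, does the work of all four and quotes no outside result.

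\subsubsection{Counting intersecting pairs}

The ingredients of the count are classical. Covering a line graph by one clique for each vertex goes back to \citet{Krausz43}. Counting intersections by squared degrees is routine in extremal set theory \citep{Jukna11}, and $\sum_v d_v^2\le2m\Delta$ is a standard bound. We claim none of these inequalities as new. Our contribution is to arrange them in a closed chain that yields the whole characterization.

\section{Dense line graphs and large degrees}\label{sec:results}

In this section we show that three conditions on a graph sequence coincide. The sequence is not assumed to be sparse or to converge.

\begin{definition}[\bf Square-degree property]
Let $q(G)=\sum_v d_v^2\big/\big(\sum_v d_v\big)^2$. Following \citet{KO24}, we write $\{G_n\}_n\in S_q$ if $\liminf q(G_n)>0$.
\end{definition}

\begin{definition}[\bf Max-degree condition]
Following \citet{KO25}, we write $\{G_n\}_n\in S_x$ if $\liminf\Delta/m>0$.
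\end{definition}

\subsection{A line graph is a union of cliques}

\begin{lemma}\label{lem:chain}
If $G$ has $m\ge1$ edges and $H=L(G)$, then
\begin{equation}\label{eq:chain}
\Big(\frac{\Delta}{m}\Big)^2\;\le\;\tau(H)+\frac1m\;\le\;4q(G)\;\le\;2\,\frac{\Delta}{m}.
\end{equation}
\end{lemma}
\begin{proof}
Let $E_v$ be the set of edges at $v$. The union $\bigcup_v E_v\times E_v$ consists of the ordered pairs of edges that are adjacent in $H$ or equal, so it has $m^2\tau(H)+m$ elements. Comparing it with its largest member and with the sum of the sizes gives
\[
\Delta^2\le m^2\tau(H)+m\le\sum_v d_v^2\le\Delta\sum_v d_v=2m\Delta .
\]
Divide by $m^2$.
\end{proof}

\subsection{The three conditions are equivalent}

\begin{theorem}\label{thm:main}
For any graph sequence the following are equivalent:
\[
\text{(a) }\{G_n\}_n\in S_x,\qquad
\text{(b) }\{H_m\}_m\in D,\qquad
\text{(c) }\{G_n\}_n\in S_q .
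\]
If they hold, then $m=O(n)$, and in particular $\{G_n\}_n$ is sparse.
\end{theorem}
\begin{proof}
As $1/m\to0$, the three inequalities in \eqref{eq:chain} give (a)$\Rightarrow$(b), (b)$\Rightarrow$(c) and (c)$\Rightarrow$(a), in that order. Condition (a) says that $m=O(\Delta)$, and $\Delta<n$.
\end{proof}

Stars show that the order $m=O(n)$ is best possible.

\begin{remark}[\bf Constants]
The squares $E_v\times E_v$ overlap only in the $m$ diagonal pairs, each of which is covered twice. So the gap in the middle inequality of \eqref{eq:chain} is exactly $1/m$. This recovers the classical edge count, and with it the constant in the earlier proof: $\liminf\tau(H_m)=4\liminf q(G_n)$. Our proof does not use this exactness. For instance, it proves the equivalence of (a), (b) and (c) unchanged for loopless multigraphs, where the edge count formula fails.
\end{remark}

\begin{remark}[\bf The convention $m\to\infty$]\label{rem:bounded}
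Only (a)$\Rightarrow$(b) used $m\to\infty$. Some such convention is necessary, also in the original theorem: two disjoint edges with $n-4$ isolated vertices satisfy (c) but not (b). Graphs with $\Delta=1$ are the only obstruction. If $\Delta\ge2$, the clique at a vertex of degree $\Delta$ gives $\tau(H)\ge\Delta(\Delta-1)/m^2\ge\frac12(\Delta/m)^2$, so the implication holds however $m$ behaves.
\end{remark}

\section{Converging line graph sequences}\label{sec:converging}

Next we pass to limits. By Theorem~\ref{thm:main}, we may replace $S_q$ by $S_x$ anywhere below.

\subsection{The three classes}

\begin{theorem}\label{thm:classes}
Let $\{G_n\}_n$ be a graph sequence.
\begin{enumerate}
\item If $\{G_n\}_n\in D$, then $\{G_n\}_n\notin S_q$ and $H_m\to0$.
\item If $H_m\to U$, then $U\neq0$ if and only if $\{G_n\}_n\in S_q$.
\item If $G_n\to W$ and $H_m\to U$, then $\{G_n\}_n$ lies in exactly one of $D$, $S\setminus S_q$ and $S_q$, and $W$ and $U$ are as in Table~\ref{tab:classes}.
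\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item By \eqref{eq:chain}, $\tau(H_m)\le2n/m\to0$. So $\{G_n\}_n\notin S_q$ by Theorem~\ref{thm:main}, and $H_m\to0$ by Lemma~\ref{lem:limit}.
\item By Lemma~\ref{lem:limit}, $U\ne0$ exactly when $\{H_m\}_m$ is dense. Apply Theorem~\ref{thm:main}.
\item By Lemma~\ref{lem:limit}, the sequence is dense with $W\neq0$ or sparse with $W=0$. Theorem~\ref{thm:main} gives $S_q\subset S$, and part 2 decides whether $U=0$.\qedhere
\end{enumerate}
\end{proof}

This completes the proof of the characterization.

\subsection{Orthogonality}

The empirical graphon $W_G$ is the adjacency matrix of $G$, drawn as a step function on an $n\times n$ grid in $[0,1]^2$. It satisfies $t(F,W_G)=t(F,G)$. Lemma 4.5 of \citet{KO24} states that $\int W_{G_n}W_{H_m}\to0$ when both sequences converge. The chain gives a rate that holds for all graphs.

\begin{corollary}
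If $G$ has an edge and $H=L(G)$, then $\int W_GW_H\le2/\sqrt n$.
\end{corollary}
\begin{proof}
The integral is at most $\tau(G)=2m/n^2$, and also at most $\tau(H)\le2n/m$. So its square is at most $4/n$.
\end{proof}

\section{Examples}\label{sec:examples}

To classify a sequence it now suffices to know the orders of $n$, $m$ and $\Delta$. To identify a limit we use the inequality
\begin{equation}\label{eq:L1}
|t(F,W_1)-t(F,W_2)|\le|E(F)|\int|W_1-W_2| ,
\end{equation}
which follows by changing the factors of the product one at a time.

\subsection{Dense graphs}

Complete graphs are dense, so their line graphs converge to $0$. For an Erd\H{o}s--R\'enyi graph $G(n,p)$ with fixed $p>0$, the number $m$ is binomial with mean $\mu=pn(n-1)/2$. Chernoff's bound gives $P[m\le\mu/2]\le e^{-\mu/8}$. Hence, with probability at least $1-e^{-pn(n-1)/16}$,
\[
m>\frac{pn(n-1)}4\qquad\text{and}\qquad \tau(H_m)\le\frac{2(n-1)}{m}<\frac{8}{pn}.
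\]
By the Borel--Cantelli lemma, almost surely the sequence is dense and $H_m\to0$.

\subsection{Sparse graphs outside $S_q$}

Suppose $\Delta\le r$ for a fixed $r$, as for paths, cycles and $r$-regular graphs. Then $m\le rn/2$ and $\Delta/m\to0$. So the sequence lies in $S\setminus S_q$, and $H_m\to0$ by \eqref{eq:chain} and Lemma~\ref{lem:limit}.

\subsection{Square-degree graphs}

For fixed $k$, disjoint unions of $k$ equal stars have $\Delta/m=1/k$ and so lie in $S_q$. Let $U_k$ be the indicator of $k$ diagonal blocks of side $1/k$. If the edges are listed star by star, then $W_{H_m}$ differs from $U_k$ on a set of measure $1/m$, so $H_m\to U_k$ by \eqref{eq:L1}. Since $\int U_k=1/k$, these limits distinguish sequences that all have $W=0$.

A superlinear preferential attachment tree grows from a single edge. Each new vertex is joined to one old vertex $v$, chosen with probability proportional to $d_v^\alpha$, where $\alpha>1$. \citet[Theorem 1(2)]{SV19} prove that $\Delta/n\to1$ almost surely. As $m=n-1$, the sequence lies in $S_q$ almost surely. Moreover \eqref{eq:chain} gives $\tau(H_m)\to1$, so $H_m\to1$ by \eqref{eq:L1}.

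\citet{KO24} use the same estimate for $\Delta$ when each new vertex brings $s$ edges. The cited theorem is stated only for $s=1$. For any $s$ for which the estimate holds, $\Delta/m\to1/s$ and Theorem~\ref{thm:main} applies.

\subsection{Mixture graphs}

A mixture graph \citep{KO25} has two parts. One is a graph on $a$ vertices sampled from a graphon. The other is a disjoint union of stars with $b$ edges in total, whose line graph is sampled from a disjoint clique graphon. The parts are joined by $O(a^2)$ new edges, and $a,b\to\infty$.

Samples from a graphon converge to it almost surely \citep[Theorem 4.5]{BCLSV08}. So when both graphons are non-zero, the hypotheses of the next proposition hold almost surely.

\begin{proposition}
Suppose the first parts form a dense sequence, and so do the line graphs of the second parts. Wherever the new edges are placed, the mixture sequence lies in
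\begin{enumerate}
\item $D$, if $b=O(a)$;
\item $S\setminus S_q$, if $b/a\to\infty$ and $b/a^2\to0$;
\item $S_q$, if $\liminf b/a^2>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The stars have between $b$ and $2b$ vertices in total. By Theorem~\ref{thm:main}, the largest one has $\Omega(b)$ edges. So the mixture has $n=\Theta(a+b)$, $m=\Theta(a^2+b)$ and $\Delta=\Omega(b)$. In case 1, $m=\Theta(n^2)$. In case 2, $m/n^2=O(a^2/b^2)\to0$ and $\Delta/m<n/m=O(b/a^2)\to0$. In case 3, $m=O(b)=O(\Delta)$.
\end{proof}

Thus mixtures occur in all three classes. Theorems 8.3 and 8.4 of \citet{KO24} treat $o(a)$ new edges and also give formulas for the limits. Those formulas are not part of the characterization, and we do not rederive them.

\section{Further questions}

By \eqref{eq:chain}, the line graphs converge to $0$ whenever $\Delta=o(m)$. This includes every sequence whose average degree tends to infinity. For such sequences the two ends of the chain have different orders, and the maximum degree no longer determines the order of $\tau(H_m)$. It would be interesting to know which degree conditions give the line graphs a non-trivial limit after rescaling, and whether the cover by the squares $E_v\times E_v$ is enough to find it.

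\end{document}
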